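# A SHORT PROOF OF ISAC'S EXISTENCE THEOREM FOR COMPLEMENTARITY PROBLEMS ON NONCONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac proved that, under two conditions of Karamardian type, the complementarity problem for a continuous bounded mapping has a solution on a closed nonconvex cone in a Hilbert space whose closed convex hull is pointed and locally compact. We prove this by one application of Schauder's theorem to an explicit mapping. The cone may be replaced by any non-empty closed subset of a locally compact closed convex cone.

**2020 Mathematics Subject Classification:** 90C33, 47H10.

**Key Words and Phrases:** nonlinear complementarity problem, nonconvex cone, Schauder's theorem, distance function.

## 1. Introduction

Most existence results in Complementarity Theory concern convex cones. A result for nonconvex cones in $\mathbb R^n$ was obtained by Isac, Kostreva and Polyashuk [6], and Isac extended it to locally compact cones in Hilbert spaces [4, Theorem 4]. His proof, the only one we know in that setting, solves a family of perturbed problems by an alternative theorem based on the Skrypnik degree, and then passes to the limit.

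We show that a solution can be obtained directly, as a fixed point of
$$x\longmapsto \frac{P_{\mathbf K}(x-f(x))}{\max\{\,1+\operatorname{dist}(x,D),\ \|P_{\mathbf K}(x-f(x))\|/\rho\,\}}.$$
Here $f$ is the given mapping, $D$ is the nonconvex cone, $P_{\mathbf K}$ is the projection onto its closed convex hull $\mathbf K$, and $\rho$ is the radius in the hypotheses. These hypotheses force the denominator to equal $1$ at a fixed point. This one fact gives both complementarity and membership in $D$.

The proof is in Section 5 and uses only the classical facts of Section 2. Sections 3 and 4 state Isac's theorem and discuss earlier work. Section 6 treats the second solvability theorem of [4].

## 2. Preliminaries

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space. A *cone* is a non-empty set stable under multiplication by nonnegative scalars. For a non-empty set $D\subset H$ we write
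$$D^*=\{u\in H\mid \langle u,y\rangle\ge0 \text{ for all } y\in D\},$$
and $\mathbf K(D)$ is the intersection of all closed convex cones containing $D$.

Let $\mathbf K$ be a closed convex cone. It is *pointed* if $\mathbf K\cap(-\mathbf K)=\{0\}$. For $\rho>0$ put
$$\mathbf K_\rho=\{x\in\mathbf K\mid \|x\|\le\rho\}.$$
If $\mathbf K$ is locally compact, then this closed convex set is compact for small $\rho$, hence for every $\rho$ by dilation.

The nearest point projection $P_C$ onto a non-empty closed convex set $C$ is continuous and satisfies $\langle P_Cz-z,\,y-P_Cz\rangle\ge0$ for all $y\in C$. Take $C=\mathbf K$, first with $y=P_{\mathbf K}z+v$, $v\in\mathbf K$, and then with $y=0$. This gives Moreau's relations [9]:
$$P_{\mathbf K}z-z\in\mathbf K^*,\qquad \langle P_{\mathbf K}z-z,\,P_{\mathbf K}z\rangle=0\qquad(z\in H).\tag{1}$$

Our only other tool is Schauder's theorem.

**Theorem 1.** [12] *Let $C\subset H$ be non-empty, closed and convex. Every continuous mapping $\Phi:C\to C$ with relatively compact range has a fixed point.*

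For completeness we recall its standard reduction to Brouwer's theorem. Let $C_n$ be the convex hull of a finite $1/n$-net in $\Phi(C)$. The mapping $P_{C_n}\circ\Phi$ has a fixed point $x_n\in C_n$, and $\|x_n-\Phi(x_n)\|\le1/n$. Any cluster point of $\{\Phi(x_n)\}$ is then fixed by $\Phi$.

## 3. Complementarity problems

A mapping $f$ with values in $H$ and a non-empty set $D\subset H$ determine the problem
$$NCP(f,D):\ \begin{cases}\text{find } x_*\in D \text{ with}\\ f(x_*)\in D^* \text{ and } \langle x_*,f(x_*)\rangle=0.\end{cases}$$
Isac's theorem is the following. In it, a mapping is called *bounded* if it takes bounded sets to bounded sets.

**Theorem 2.** [4, Theorem 4] *Let $D\subset H$ be a closed nonconvex cone such that $\mathbf K(D)$ is pointed and locally compact. Let $f:H\to H$ be continuous and bounded, and let $\rho>0$. Assume that:*

*(a) to each $x\in\mathbf K(D)$ with $\|x\|=\rho$ there corresponds $y\in\mathbf K(D)$ with $\|y\|<\rho$ and $\langle f(x),x-y\rangle\ge0$;*

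*(b) to each $x\in\mathbf K(D)\setminus D$ with $\|x\|\le\rho$ there corresponds $y\in\mathbf K(D)$ with $\|y\|<\|x\|$ and $\langle f(x),x-y\rangle\ge0$.*

*Then $NCP(f,D)$ has a solution of norm at most $\rho$.*

It is not enough to solve the convex problem $NCP(f,\mathbf K(D))$. For example, $f=0$ satisfies (a) and (b), and every point of $\mathbf K(D)\setminus D$ solves the convex problem. The proof has to select a solution lying in $D$.

## 4. Exceptional families and earlier solvability arguments

In [4] the selection is made by perturbation. The mapping $f+\varepsilon I$ is modified outside $\mathbf K(D)_\rho$. The modified mapping is shown to be completely continuous, to have a weak closedness property, and to have no exceptional family of elements in the sense of [5]. An alternative derived from a degree-theoretic theorem of Carbone and Zabreiko [2] then solves the modified problem. Its solution is located in $D\cap\mathbf K(D)_\rho$, and finally $\varepsilon\to0$ along a subsequence.

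For convex cones it is known that degree theory can often be avoided. Conditions like (a) go back to Karamardian [8], and their relation to exceptional families is studied by Bianchi, Hadjisavvas and Schaible [1]. Isac and Németh [7] obtain alternative theorems without a degree. Combining Schauder's theorem with a radial retraction is Schaefer's method [11]. Németh [10, Theorem 6.5], for instance, applies it to $P_{\mathbf K}\circ(I-f)$, which amounts to our mapping in the case $D=\mathbf K$.

What we add is the replacement of the parameter $\varepsilon$ by $\operatorname{dist}(x,D)$, which vanishes exactly on $D$ and so need not be removed by a limit. Letting a parameter depend on the point is itself a familiar device, used with Urysohn functions in proofs of the Leray–Schauder alternative [3]. Estimate (3) below is the one used in [4] to exclude exceptional families.

## 5. An existence theorem for closed subsets of a convex cone

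Theorem 2 is contained in the following statement.

**Theorem 3.** *Let $\mathbf K\subset H$ be a locally compact closed convex cone, $D\subset\mathbf K$ a non-empty closed set, $\rho>0$, and $f:\mathbf K_\rho\to H$ a continuous mapping. Assume that:*

*(A) whenever $x\in\mathbf K_\rho$ satisfies $\|x\|=\rho$ or $x\notin D$, there is $y\in\mathbf K$ with $\|y\|<\|x\|$ and $\langle f(x),x-y\rangle\ge0$.*

*Then there is $x\in D$ with $\|x\|\le\rho$, $f(x)\in\mathbf K^*$ and $\langle x,f(x)\rangle=0$.*

**Proof.** For $x\in\mathbf K_\rho$ put
$$p(x)=P_{\mathbf K}(x-f(x)),\qquad \lambda(x)=\max\{\,1+\operatorname{dist}(x,D),\ \|p(x)\|/\rho\,\}.$$
The mapping $p/\lambda$ is continuous and takes the compact convex set $\mathbf K_\rho$ into itself. By Theorem 1 it has a fixed point $x$. Write $\lambda(x)=1+\mu$, so that $\mu\ge0$ and $p(x)=(1+\mu)x$. By (1) with $z=x-f(x)$,
$$u:=f(x)+\mu x\in\mathbf K^*,\qquad\langle u,x\rangle=0.\tag{2}$$

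Suppose that $\mu>0$. If the maximum defining $\lambda(x)$ equals its first term, then $x\notin D$. If it equals the second, then $\|x\|=\rho$. In either case (A) supplies a point $y$, and (2) gives
$$0\le\langle f(x),x-y\rangle=-\langle u,y\rangle-\mu\langle x,x-y\rangle\le-\mu\|x\|\,(\|x\|-\|y\|)<0,\tag{3}$$
which is impossible.

Hence $\mu=0$. Thus $\operatorname{dist}(x,D)=0$, so $x\in D$, and (2) is the rest of the conclusion. $\square$

**Proof of Theorem 2.** Take $\mathbf K=\mathbf K(D)$. Conditions (a) and (b) together are exactly (A), and $\mathbf K^*\subset D^*$. $\square$

**Remarks.** 1. Local compactness served only to produce the fixed point. Theorem 3 therefore holds for an arbitrary closed convex cone $\mathbf K$ if we assume instead that $(I-f)(\mathbf K_\rho)$ is relatively compact. Indeed, the closure $M$ of $p(\mathbf K_\rho)$ is then compact, and the range of $p/\lambda$ lies in the compact set $\{tm\mid 0\le t\le1,\ m\in M\}$.

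2. A topological input is to be expected in any proof, because Theorem 2 readily implies Brouwer's theorem. Let $g$ be a continuous self-mapping of a non-empty compact convex set $Q\subset\mathbb R^n$. After a translation, regard $Q$ as a subset of $\mathbb R^n_+\times\{(0,0)\}\subset\mathbb R^{n+2}$. Put
$$D=\{x\in\mathbb R^{n+2}_+\mid x_{n+1}x_{n+2}=0\},\qquad h=g\circ P_Q,\qquad f=I-h,$$
and take $\rho>\max_{q\in Q}\|q\|$. The cone $D$ is closed and nonconvex, and $\mathbf K(D)=\mathbb R^{n+2}_+$. Condition (a) holds with $y=h(x)$, and (b) holds with $y=(x_1,\dots,x_n,0,0)$. Since $h$ takes values in $D$, a solution $x$ of $NCP(f,D)$ satisfies
$$\|f(x)\|^2=\langle f(x),x\rangle-\langle f(x),h(x)\rangle\le0.$$
Hence $x=h(x)\in Q$ and $g(x)=x$.

## 6. Nearest points and the ε-complementarity problem

Let $\operatorname{Proj}_D(z)$ be the set of points of $D$ nearest to $z$. Following [4], call $x\in D$ *regular* if, for each $v\in D$, we have $x+tv\in D$ for all sufficiently small $t>0$.

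Theorem 6 of [4] concerns a regular fixed point $x$ of the set-valued mapping $z\mapsto\operatorname{Proj}_D(z-\alpha f(z))$ on a closed, pointed, locally compact cone. It states that $f(x)\in D^*$ and $|\langle x,f(x)\rangle|\le\varepsilon$, provided $\|x\|\le\delta$ and $\alpha\ge\delta^2/(4\varepsilon)$, where $\delta,\varepsilon>0$. The first-order argument used there to prove $f(x)\in D^*$ also applies in the direction $-x$, and this gives exact complementarity.

**Theorem 4.** *Let $D\subset H$ be a cone, $f:D\to H$ a mapping and $\alpha>0$. If $x\in D$ is regular and $x\in\operatorname{Proj}_D(x-\alpha f(x))$, then $x$ solves $NCP(f,D)$.*

**Proof.** Let $v\in D$ or $v=-x$. For small $t>0$ we have $x+tv\in D$, so $\|\alpha f(x)+tv\|^2\ge\|\alpha f(x)\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle f(x),v\rangle\ge0$. Thus $f(x)\in D^*$, and the choices $v=\pm x$ give $\langle x,f(x)\rangle=0$. $\square$

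## 7. Comments

The proof of Theorem 2 given here needs no degree, exceptional families, weak convergence, extension of the mapping or sequence of perturbed problems. It also shows that the pointedness of $\mathbf K(D)$, the conical shape of $D$ and the behaviour of $f$ outside $\mathbf K(D)_\rho$ play no role. The set $D$ enters only through its distance function.

## References

[1] M. Bianchi, N. Hadjisavvas and S. Schaible, *Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities*, J. Optim. Theory Appl., **122**(2004), 1-17.

[2] A. Carbone and P. P. Zabreiko, *Some remarks on complementarity problems in a Hilbert space*, Z. Anal. Anwendungen, **21**(2002), 1005-1014.

[3] A. Granas and J. Dugundji, *Fixed Point Theory*, Springer-Verlag, New York, 2003.

[4] G. Isac, *On the complementarity problem with respect to a nonconvex cone in a Hilbert space*, Fixed Point Theory, **4**(2003), 223-236.

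[5] G. Isac, V. A. Bulavski and V. V. Kalashnikov, *Exceptional families, topological degree and complementarity problems*, J. Global Optim., **10**(1997), 207-225.

[6] G. Isac, M. M. Kostreva and M. Polyashuk, *Relational complementarity problem*, From Local to Global Optimization (eds. A. Migdalas et al.), Kluwer Academic Publishers, 2001, 327-339.

[7] G. Isac and S. Z. Németh, *REFE-acceptable mappings: necessary and sufficient condition for the nonexistence of a regular exceptional family of elements*, J. Optim. Theory Appl., **137**(2008), 507-520.

[8] S. Karamardian, *Generalized complementarity problem*, J. Optim. Theory Appl., **8**(1971), 161-168.

[9] J. J. Moreau, *Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires*, C. R. Acad. Sci. Paris, **255**(1962), 238-240.

[10] S. Z. Németh, *Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems*, arXiv:2608.21005, 2026.

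[11] H. Schaefer, *Über die Methode der a priori-Schranken*, Math. Ann., **129**(1955), 415-416.

[12] J. Schauder, *Der Fixpunktsatz in Funktionalräumen*, Studia Math., **2**(1930), 171-180.
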